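\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[sort,compress]{cite}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Simpler Proof of Control Equivalence for Supervisor Localization in State Tree Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Wonham proved that, for a discrete-event system modeled as a
State Tree Structure, local controllers built from control covers are
control equivalent to the monolithic optimal and nonblocking
supervisor. We give a simpler proof of this theorem, in the same
setting and for the same controllers. Equivalence of control action
comes from one two-sided bound on the local control function, whose
ends coincide wherever the event is defined. Equivalence of marking
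needs no hypothesis on the cover: in this framework the marking clause
of control consistency always holds. Read backwards, the same bound
gives the converse theorem for normal trackers, provided that
equivalence is required in every cell containing a given state. An
example shows that this proviso is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Supervisor localization}, due to Cai and Wonham
\cite{CW10,CW16}, turns a monolithic supervisor for a multi-agent
discrete-event system into one controller per agent. In \cite{CW13}
they carried the method over to the \emph{State Tree Structures} (STS)
of Ma and Wonham \cite{MW05}. There an agent knows only a \emph{cell}
of states in which the system lies, and takes its control decisions
from that cell. The main result \cite[Theorem~2]{CW13} says that if the
cells form a \emph{control cover}, then the local enabling and marking
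decisions agree with the monolithic ones.

The proof in \cite{CW13} is the simplest earlier proof of this theorem
known to us, and it is already brief. It checks four implications, two
for control and two for marking. In each pair, one implication selects
a second state of the cell and compares it with the first, using one of
the two clauses of control consistency. The converse
\cite[Theorem~3]{CW13} is proved by a separate and longer case
analysis.

This paper makes three contributions. First, we replace the two
control implications by one inequality,
\[
\text{enabled at the state}\ \le\ \text{enabled by the cell}\ \le\
\text{permitted by the supervisor},
\]
obtained by taking a maximum over the cell. Second, we eliminate the
marking comparison. An STS supervisor marks exactly those of its states
that the uncontrolled system marks, so one of the two consistency
clauses is vacuous and can be deleted from the theory. The resulting
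proof compares no marked states and uses only one of the three
conditions that define a control cover. Third, the step of taking the
maximum is reversible, so the converse needs no analysis of pairs of
states. For the converse, equivalence must be required in every cell
containing a state, as is done implicitly in its proof in \cite{CW13}.

The ingredients have a long history. Control covers come from the work
on supervisor reduction of Vaz and Wonham \cite{VW86} and Su and Wonham
\cite{SW04}, and parallel the closed covers of compatible states of
Paull and Unger \cite{PU59}. Placing a decision function between the
states where it must be true and those where it may be true is the
familiar use of ``don't care'' values in switching theory; Miremadi,
\AA kesson and Lennartson \cite{MAL11} use it to generate supervisory
guards. We claim none of these ideas, only the shortened argument.
Language-based versions of control equivalence are proved by language
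inclusions and induction on strings, e.g. in \cite{CW10,Su16,ZCW15}. In
that setting a supervisor may unmark states that the plant marks, and
we do not claim that the marking clause can be dropped there.

Section~\ref{sec:prelim} fixes the STS notation, and
Section~\ref{sec:problem} defines control equivalence.
Section~\ref{sec:loc} recalls the construction and proves the theorem,
followed by its converse, the extension to shared events, and the
consequence for closed-loop behavior. Section~\ref{sec:concl}
concludes. Numbered references to \cite{CW13} are to its arXiv version.

\section{Preliminaries on State Tree Structures}\label{sec:prelim}

Let $\mathbf{G}=(\mathbf{S}T,\mathcal{H},\Sigma,\Delta,P_0,P_m)$ be an
STS \cite{MW05}, obtained as in \cite{CW13} from deterministic plant
and specification automata. The state tree $\mathbf{S}T$ and the holons
$\mathcal{H}$ play no part below. We need only the finite set
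$\mathcal{B}$ of \emph{basic trees}, which are the states of the
system, and the event set $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$, split
into controllable and uncontrollable events. For $b\in\mathcal{B}$ and
$\sigma\in\Sigma$, the value $\Delta(b,\sigma)$ is either $\emptyset$
or a single basic tree, the \emph{$\sigma$-successor} of $b$; we
identify a basic tree with the singleton containing it. A
\emph{predicate} is a map $Q:\mathcal{B}\to\{0,1\}$, and $b\models Q$
means $Q(b)=1$. The predicate $P_0$ picks out the initial basic tree
$b_0$, and $P_m$ the marked ones.

A \emph{state feedback control} $f$ is a family of predicates
$f_\sigma$, $\sigma\in\Sigma$, with $f_\sigma\equiv1$ for
$\sigma\in\Sigma_u$. The closed loop $\mathbf{G}^f$ has transitions
$\Delta^f(b,\sigma)=\Delta(b,\sigma)$ when $f_\sigma(b)=1$, and
$\Delta^f(b,\sigma)=\emptyset$ otherwise. Let $S$ be the predicate that
holds on the basic trees reachable from $b_0$ in $\mathbf{G}^f$, and
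let $B_S$ be the set of these trees. The marker predicate of
$\mathbf{G}^f$ is by definition
\begin{equation}\label{eq:mark}
P_m^f=S\wedge P_m .
\end{equation}

Throughout, $\mathbf{SUP}=(\mathbf{G}^f,\{f_\sigma\mid
\sigma\in\Sigma_c\})$ is the monolithic optimal and nonblocking
supervisor of \cite{MW05}, assumed nontrivial as in \cite{CW13}. It
disables exactly the transitions that leave $B_S$: for $b\in B_S$,
\begin{equation}\label{eq:f}
f_\sigma(b)=0\iff b\text{ has a $\sigma$-successor outside }B_S .
\end{equation}
Formulas (\ref{eq:mark}) and (\ref{eq:f}) are the description of
$\mathbf{SUP}$ with which the problem is posed in \cite[(7),
(8)]{CW13}. Nothing else about its synthesis will be used.

\section{Problem Formulation}\label{sec:problem}

The plant consists of $n$ agents, whose alphabets $\Sigma_k$,
$k\in[1,n]$, have union $\Sigma$. Except in Section~\ref{sec:share}
these alphabets are pairwise disjoint. Put
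$\Sigma_{c,k}=\Sigma_k\cap\Sigma_c$.

Agent $k$ is given a \emph{cover} $\mathcal{C}_k=\{B_{k,i}\mid i\in
I_k\}$ of $B_S$, that is, a family of nonempty, possibly overlapping
\emph{cells} with union $B_S$. Its controller consists of a \emph{local
state tracker}, an automaton with state set $I_k$ and marker set
$I_{m,k}\subseteq I_k$, and \emph{local control functions}
$g_\sigma:I_k\to\{0,1\}$, $\sigma\in\Sigma_{c,k}$. Write
$\mathbf{LOC}$ for the collection of these controllers.

\begin{defn}\label{def:equiv}
$\mathbf{LOC}$ is \emph{control equivalent} to $\mathbf{SUP}$
\cite{CW13} if, for all $k\in[1,n]$, $\sigma\in\Sigma_{c,k}$ and $b\in
B_S$, some $i\in I_k$ with $b\in B_{k,i}$ satisfies
\begin{gather}
\Delta(b,\sigma)\ne\emptyset\ \Longrightarrow\
g_\sigma(i)=f_\sigma(b),\label{eq:ctrl}\\
b\models P_m^f\iff b\models P_m\ \text{ and }\ i\in I_{m,k}.
\label{eq:marking}
\end{gather}
We call it \emph{cellwise control equivalent} if, for all $k$, all
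$i\in I_k$ and all $b\in B_{k,i}$, (\ref{eq:marking}) holds and
(\ref{eq:ctrl}) holds for every $\sigma\in\Sigma_{c,k}$.
\end{defn}

Every $b\in B_S$ lies in some cell, so cellwise control equivalence
implies control equivalence. The \emph{Distributed Control Problem} of
\cite{CW13} asks for a $\mathbf{LOC}$ that is control equivalent to
$\mathbf{SUP}$.

\section{Supervisor Localization}\label{sec:loc}

\subsection{Construction Procedure}\label{sec:constr}

We recall the construction of \cite{CW13}. For $\sigma\in\Sigma_c$ and
$b\in B_S$, let $E_\sigma(b)=1$ if $b$ has a $\sigma$-successor in
$B_S$, and $D_\sigma(b)=1$ if $b$ has a $\sigma$-successor outside
$B_S$; otherwise these values are $0$.\footnote{In \cite{CW13} they are
written $E_\sigma=\Gamma(N_{good}(\sigma),\sigma)\wedge S$ and
$D_\sigma=\Gamma(N_{bad}(\sigma),\sigma)\wedge S$. There
$\Gamma(Q,\sigma)$ holds at the trees having a $\sigma$-successor that
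satisfies $Q$, while $N_{good}(\sigma)$ and $N_{bad}(\sigma)$ hold at
the $\sigma$-successors inside and outside $B_S$, respectively. The
definitions are therefore the same.} In this notation (\ref{eq:f}) says
\begin{equation}\label{eq:fED}
f_\sigma(b)=1-D_\sigma(b),\qquad\text{which equals }E_\sigma(b)
\text{ if }\Delta(b,\sigma)\ne\emptyset .
\end{equation}

\begin{defn}\label{def:cover}
A cover $\mathcal{C}_k$ is a \emph{control cover} if the following hold
for every $i\in I_k$.

(C1) $E_\sigma(b')\wedge D_\sigma(b)=0$ for all $b,b'\in B_{k,i}$ and
$\sigma\in\Sigma_{c,k}$.

(C2) $P_m(b)=P_m(b')\Rightarrow P_m^f(b)=P_m^f(b')$ for all $b,b'\in
B_{k,i}$.

(C3) For each $\sigma\in\Sigma$, the set $\Delta^f(B_{k,i},\sigma)
:=\bigcup_{b\in B_{k,i}}\Delta^f(b,\sigma)$ is contained in some cell.
\end{defn}

This is \cite[Definition~2]{CW13} with the control consistency relation
written out; its two clauses are (C1) and (C2).

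Any cover $\mathcal{C}_k$ yields a tracker
$\mathbf{G}^f_k=(I_k,\Sigma_{l,k},\delta_k,i_{0,k},I_{m,k})$ in three
steps.

(P1) Choose $i_{0,k}$ with $b_0\in B_{k,i_{0,k}}$. Let $I_{m,k}$
consist of the $i$ for which $B_{k,i}$ contains a tree satisfying
$P_m^f$.

(P2) Whenever $\Delta^f(B_{k,i},\sigma)$ is nonempty and lies in some
cell, choose such a cell $B_{k,j}$ and put $\delta'_k(i,\sigma)=j$.
Otherwise leave $\delta'_k(i,\sigma)$ undefined. Let $\Sigma_{l,k}$
consist of $\Sigma_k$ and all events labeling a transition of
$\delta'_k$ that is not a selfloop.

(P3) Let $\delta_k$ be the restriction of $\delta'_k$ to
$I_k\times\Sigma_{l,k}$.

Finally, an event is enabled locally if it is enabled at some tree of
the current cell:
\begin{equation}\label{eq:g}
g_\sigma(i)=\max_{b'\in B_{k,i}}E_\sigma(b'),\qquad
\sigma\in\Sigma_{c,k}.
\end{equation}
From now on $\mathbf{LOC}$ denotes the controllers so constructed, with
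any choices in (P1) and (P2). The following theorem contains
\cite[Theorem~2]{CW13}.

\begin{thm}\label{thm:main}
If every cover $\mathcal{C}_k$ satisfies (C1), and in particular if
every $\mathcal{C}_k$ is a control cover, then $\mathbf{LOC}$ is
cellwise control equivalent, hence control equivalent, to
$\mathbf{SUP}$.
\end{thm}

\noindent\emph{Proof.} Let $b\in B_{k,i}$ and $\sigma\in\Sigma_{c,k}$.
By (\ref{eq:fED}), condition (C1) reads $E_\sigma(b')\le f_\sigma(b)$
for all $b'\in B_{k,i}$. The maximum over these $b'$, one of which is
$b$, gives
\begin{equation}\label{eq:squeeze}
E_\sigma(b)\ \le\ g_\sigma(i)\ \le\ f_\sigma(b).
\end{equation}
If $\Delta(b,\sigma)\neq\emptyset$, the two ends are equal by
(\ref{eq:fED}); this is (\ref{eq:ctrl}).

As $b\models S$, (\ref{eq:mark}) gives $P_m^f(b)=P_m(b)$. When this
value is $1$, the tree $b$ itself puts $i$ in $I_{m,k}$; this is
(\ref{eq:marking}). \hfill$\square$

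\begin{rem}\label{rem:mark}
Since $P_m^f=P_m$ on $B_S$, condition (C2) holds for every cover. Thus
the two marking functions of \cite{CW13}, $M=P_m^f|_{B_S}$ and
$T=P_m|_{B_S}$, are the same function. Only $M\le T$ is used there,
which is why a second marked tree and a consistency clause enter that
proof.
\end{rem}

\subsection{Necessary Structure}\label{sec:nec}

Following \cite{CW13}, call $\mathbf{G}^f_k$ \emph{normal} if
$\delta'_k(i,\sigma)$ is defined whenever
$\Delta^f(B_{k,i},\sigma)\ne\emptyset$.

\begin{thm}\label{thm:conv}
Let $\mathbf{LOC}$ be constructed from arbitrary covers. It is cellwise
control equivalent to $\mathbf{SUP}$ if and only if every cover
satisfies (C1). It is cellwise control equivalent with all trackers
normal if and only if every cover is a control cover.
\end{thm}

\noindent\emph{Proof.} Sufficiency of (C1) is Theorem~\ref{thm:main}.
Conversely, cellwise equivalence gives $g_\sigma(i)\le f_\sigma(b)$ for
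all $b\in B_{k,i}$ and $\sigma\in\Sigma_{c,k}$, because $f_\sigma(b)=1$
where $\Delta(b,\sigma)=\emptyset$. By (\ref{eq:fED}) and (\ref{eq:g})
this inequality is (C1). For the second statement, (C2) always holds by
Remark~\ref{rem:mark}, and (C3) is normality by (P2). \hfill$\square$

This recovers \cite[Theorem~3]{CW13}, with equivalence understood
cellwise as in the proof given there. For partitions the two notions in
Definition~\ref{def:equiv} coincide. For overlapping cells they differ,
and the word ``cellwise'' cannot be removed from
Theorem~\ref{thm:conv}.

\begin{exmp}
Take one agent with states $0,1,2$, all marked, and initial state $0$.
It has transitions $0\to1\to2$ labeled by a controllable event
$\alpha$, and a selfloop at $2$ labeled by an uncontrollable event
$\beta$. The specification has a single marked state, which allows
$\alpha$ and forbids $\beta$. Then state $2$ is illegal, $B_S=\{0,1\}$,
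$f_\alpha(0)=1$ and $f_\alpha(1)=0$.

Consider the cover $\{\{0\},\{1\},\{0,1\}\}$. Its tracker is normal,
since $0\to1$ is the only closed-loop transition. The singleton cells
satisfy (\ref{eq:ctrl}) and (\ref{eq:marking}), so $\mathbf{LOC}$ is
control equivalent to $\mathbf{SUP}$. Yet the cell $\{0,1\}$ violates
(C1). Indeed, (P1) and (P2) allow the tracker to start in this cell and
remain there, and it then permits the illegal string $\alpha\alpha$.
\end{exmp}

\subsection{Event Sharing}\label{sec:share}

When agents share events, \cite{CW13} assigns a cover, a tracker and a
control function to each $\sigma\in\Sigma_c$ rather than to each agent.
The definitions are those above, with $\{\sigma\}$ in place of
$\Sigma_{c,k}$. The proofs of Theorems~\ref{thm:main} and
\ref{thm:conv} treat one event and one cell at a time and never use
disjointness of the alphabets, so they apply unchanged. In particular
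Theorem~\ref{thm:main} gives \cite[Proposition~1]{CW13}: controllers
built from a control cover for each controllable event are control
equivalent to $\mathbf{SUP}$.

\subsection{Closed-Loop Behavior}\label{sec:loop}

Condition (C3) was not needed for Theorem~\ref{thm:main}. Its role is
to keep each tracker in a cell that contains the actual state. For
completeness we record this by the usual induction on strings (cf.
\cite{SW04,Su16}), again with disjoint alphabets.

The distributed closed loop has configurations $(b,i_1,\dots,i_n)$ and
starts at $(b_0,i_{0,1},\dots,i_{0,n})$. An event $\sigma$ can occur if
(a) $\Delta(b,\sigma)\ne\emptyset$; (b) $g_\sigma(i_k)=1$ whenever
$\sigma\in\Sigma_{c,k}$; and (c) $\delta_k(i_k,\sigma)$ is defined
whenever $\sigma\in\Sigma_{l,k}$. On its occurrence $b$ moves by
$\Delta$, the trackers with $\sigma\in\Sigma_{l,k}$ move by $\delta_k$,
and the other trackers stay where they are. A configuration is marked
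if $b\models P_m$ and $i_k\in I_{m,k}$ for all $k$.

\begin{cor}
If every $\mathcal{C}_k$ is a control cover, then the distributed
closed loop and $\mathbf{G}^f$ generate the same strings and mark the
same strings.
\end{cor}

\noindent\emph{Proof.} Suppose $b\in B_{k,i_k}$ for all $k$, as is true
initially. By Theorem~\ref{thm:main}, and since $f_\sigma\equiv1$ for
$\sigma\in\Sigma_u$, conditions (a) and (b) together are equivalent to
$\Delta^f(b,\sigma)\ne\emptyset$. In that case (C3) and (P2) show that
every $j_k=\delta'_k(i_k,\sigma)$ is defined, so (c) holds, and that
$\Delta^f(b,\sigma)\in B_{k,j_k}$. Moreover $j_k=i_k$ if
$\sigma\notin\Sigma_{l,k}$. The next configuration is therefore
$(\Delta^f(b,\sigma),j_1,\dots,j_n)$, and it again satisfies the
supposition. By induction the two systems generate the same strings and
reach the same basic trees. Their markings agree by (\ref{eq:marking}).
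\hfill$\square$

\section{Conclusions}\label{sec:concl}

The localization theorem of Cai and Wonham for STS follows from the
bound (\ref{eq:squeeze}) and the identity $P_m^f=P_m$ on $B_S$. The
argument also separates the three conditions on a control cover.
Condition (C1) is exactly cellwise control equivalence of the
constructed controllers, condition (C3) is exactly normality of the
trackers, and condition (C2) is always true. A localization algorithm
for STS can therefore omit the marking test without changing which
covers it accepts.

\end{document}
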